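# A Coupling Proof of the Reductions of Approximate Linear Programs for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vossen and Zhang showed that the exponentially large linear program arising from the separable piecewise linear approximation for network revenue management is equivalent to a compact one. Their proof combines a Dantzig-Wolfe reformulation, the integrality of a polyhedron, and a concavity theorem of Kunnumkal and Talluri. We replace all three by a single forward induction. The model is theirs: independent demand, at most one request per period, and at most one unit of each resource per product. The proof is constructive and applies to every feasible solution of the compact program, not only to an optimal one. The equivalence with Lagrangian relaxation follows. We also give short proofs of the reductions of the affine approximation under independent demand and under customer choice.

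## 1. Introduction

In network revenue management (RM), a firm decides over time which products to sell from a common stock of resources. The dynamic program for this problem has exponentially many states. A standard remedy is to write it as a linear program and restrict the value function to a small linear family, which yields an approximate linear program (ALP). Adelman (2007) used affine functions. Farias and Van Roy (2007) and Meissner and Strauss (2012) used separable piecewise linear functions, and Zhang and Adelman (2009) brought the affine approximation to models of customer choice.

These ALPs still have exponentially many constraints, but they admit much smaller descriptions. Tong and Topaloglu (2014) established this for the affine ALP under independent demand. Kunnumkal and Talluri (2016) proved that the piecewise linear ALP has a concave optimal solution and gives the same bound as the Lagrangian relaxation of Topaloglu (2009). Vossen and Zhang (2013, 2015) reduced the piecewise linear ALP to a compact program in marginal probabilities, and also reduced the affine ALP under customer choice. Brown and Zhang (2023) later derived the equality of ALP and Lagrangian bounds for a class of weakly coupled problems from unimodularity of the linking constraints, with network RM among their applications.

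Our subject is the central result of Vossen and Zhang, the piecewise linear reduction under independent demand. Its difficulty is that the compact program has solutions that describe no probability distribution, even for a single resource. Vossen and Zhang decompose a solution into integral extreme points. They then invoke the concavity theorem to discard the extreme points that are not state-action pairs.

We keep only the probabilities with which the solution opens each product, and we rebuild the capacity distributions forward in time. In each period, one uniform random variable generates all capacities and all decisions. It remains to check that an open product always has the capacity it needs, and this follows by iterating one monotone inequality. The argument (Lemmas 2 and 3) uses no duality, no polyhedral theory, and no property of optimal value functions.

The ingredients have precedents. Rounding with a common uniform variable is classical; see, for example, Bertsimas et al. (1999). On a single resource, our construction opens a product on the sample paths with the most remaining capacity, which is the "magician" rule of Alaei (2014). Jiang et al. (2022) proved that rule optimal for a single-resource rationing problem using duality and complementary slackness; see also Ma (2024). The quantities we compare are those that define the increasing concave order (Shaked and Shanthikumar 2007). Our contribution is to show that one such comparison, applied directly to the compact program, proves the network reduction.

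Section 2 states the programs. Section 3 introduces the coupling in the affine case. Section 4 contains the main proof and its consequence for Lagrangian relaxation. Section 5 treats the affine ALP under customer choice, and Section 6 concludes. Program labels and references to numbered results follow Vossen and Zhang (2013).

## 2. Model Formulation and Preliminaries

There are $m$ legs with integer capacities $c_i\ge1$, products $j\in N=\{1,\dots,n\}$ with fares $f_j$, and periods $t=1,\dots,\tau$. Product $j$ uses $a_{ij}\in\{0,1\}$ seats on leg $i$. Write $J_i=\{j:a_{ij}=1\}$. At most one request arrives in period $t$. It is for product $j$ with probability $\lambda_{t,j}$, so $\sum_j\lambda_{t,j}\le1$.

A state is an integer vector $x$ with $0\le x\le c$, and an action $u\in\{0,1\}^n$ indicates the open products. The pair $(x,u)$ is *admissible* in period $t$ if $a_{ij}u_j\le x_i$ for all $i,j$, and if in addition $x=c$ when $t=1$. An ALP minimizes $v_1(c)$ over a family of functions $v$ with $v_{\tau+1}=0$, subject to

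$$v_t(x)\ \ge\ v_{t+1}(x)+\sum_j\lambda_{t,j}u_j\big[f_j+v_{t+1}(x-A^j)-v_{t+1}(x)\big]$$

for every $t$ and every admissible pair. Here $A^j=(a_{ij})_i$, and terms with $u_j=0$ are omitted.

As in Vossen and Zhang, the reductions concern the duals of these ALPs. In each dual, the variables $p_{t,x,u}$ of period $t$ form a probability distribution $p_t$ on the admissible pairs. We write $(X_t,U_t)$ for a random pair with distribution $p_t$. No joint distribution across periods is implied.

### 2.1. Affine Approximation

For $v_t(x)=\theta_t+\sum_iV_{t,i}x_i$, the dual is

$$
\begin{aligned}
\textbf{(D1)}\quad \max_p\ &\sum_{t,j}\lambda_{t,j}f_j\,\mathbb E U_{t,j}\\
&\mathbb EX_{t+1,i}=\mathbb EX_{t,i}-\sum_{j\in J_i}\lambda_{t,j}\,\mathbb EU_{t,j},\qquad \forall\, t<\tau,\ i.
\end{aligned}
$$

### 2.2. Separable Piecewise Linear Approximation

For $v_t(x)=\theta_t+\sum_i\sum_{k=1}^{x_i}V_{t,i,k}$, with no restriction on the coefficients, the dual is

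$$\textbf{(D-SC)}\quad \max_p\ \sum_{t,j}\lambda_{t,j}f_j\,\mathbb E U_{t,j}$$

subject to, for all $t<\tau$, all $i$, and $k=1,\dots,c_i$,

$$P(X_{t+1,i}\ge k)=P(X_{t,i}\ge k)-\sum_{j\in J_i}\lambda_{t,j}\,P(X_{t,i}=k,\ U_{t,j}=1).\tag{1}$$

### 2.3. Affine Approximation under Customer Choice

Under customer choice, the action is an offer set $S\subseteq N$. Let $I(S)$ be the set of legs used by the products in $S$. A pair $(x,S)$ is admissible if $x_i\ge1$ for all $i\in I(S)$, and if $x=c$ when $t=1$. A customer arrives with probability $\lambda$ and buys $j\in S$ with probability $P_j(S)$. Put $R(S)=\sum_{j\in S}f_jP_j(S)$ and $Q_i(S)=\sum_{j\in S}a_{ij}P_j(S)$. With $(X_t,S_t)$ distributed as $p_t$, the dual of the affine ALP is

$$
\begin{aligned}
\textbf{(CD1)}\quad \max_p\ &\sum_{t}\lambda\,\mathbb E R(S_t)\\
&\mathbb EX_{t+1,i}=\mathbb EX_{t,i}-\lambda\,\mathbb EQ_i(S_t),\qquad \forall\, t<\tau,\ i.
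\end{aligned}
$$

Throughout, $W$ denotes a uniform random variable on $(0,1)$.

## 3. Reduction of the Affine ALP under Independent Demand

This case shows the coupling in its simplest form.

**Proposition 1 (Tong and Topaloglu 2014).** *The program (D1) is equivalent to*

$$
\begin{aligned}
\textbf{(D2)}\quad\max_{q,r}\ &\sum_{t,j}\lambda_{t,j}f_jq_{t,j}\\
&r_{1,i}=c_i,\qquad r_{t+1,i}=r_{t,i}-\sum_{j\in J_i}\lambda_{t,j}q_{t,j}\quad(t<\tau),\\
&a_{ij}q_{t,j}\le r_{t,i},\qquad 0\le q\le1,\qquad r\ge0 .
\end{aligned}
$$

*More precisely, the feasible solutions of (D2) are exactly the vectors $q_t=\mathbb EU_t$, $r_t=\mathbb EX_t$ obtained from feasible solutions of (D1).*

*Proof.* Taking expectations in $a_{ij}U_{t,j}\le X_{t,i}$ gives one direction. Conversely, let $(q,r)$ be feasible for (D2), so that $0\le r_{t,i}\le c_i$. Set

$$X_{t,i}=\lceil r_{t,i}-W\rceil,\qquad U_{t,j}=\mathbf 1\{W<q_{t,j}\}.$$

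Then $0\le X_t\le c$, $X_1=c$, $\mathbb EX_t=r_t$ and $\mathbb EU_t=q_t$. If $U_{t,j}=1$ and $j\in J_i$, then $W<q_{t,j}\le r_{t,i}$, so $X_{t,i}\ge1$. The pair is therefore admissible, and the constraints of (D1) are the recursion for $r$. ∎

## 4. Reduction of the Separable Piecewise Linear ALP under Independent Demand

### 4.1. The Reduced Program

The compact program of Vossen and Zhang has variables $q_{t,j}$, $y_{t,i,k}$ and $z_{t,i,j,k}$, for $j\in J_i$ and $k=1,\dots,c_i$. By convention, $y_{t,i,c_i+1}=z_{t,i,j,c_i+1}=0$. The program is

$$\textbf{(D-R)}\quad\max_{q,y,z}\ \sum_{t,j}\lambda_{t,j}f_jq_{t,j}$$

subject to $0\le q,y,z\le1$ and

$$y_{1,i,k}=1,\qquad y_{t+1,i,k}=y_{t,i,k}-\sum_{j\in J_i}\lambda_{t,j}\,(z_{t,i,j,k}-z_{t,i,j,k+1})\quad(t<\tau),\tag{2}$$

$$z_{t,i,j,1}=q_{t,j},\qquad z_{t,i,j,k+1}\le z_{t,i,j,k}\le y_{t,i,k},\qquad y_{t,i,k+1}\le y_{t,i,k}.\tag{3}$$

The following is our main result. It contains Proposition 3 of Vossen and Zhang (2013), which asserts the correspondence for some optimal solution.

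**Proposition 2.** *A vector $q$ is part of a feasible solution of (D-R) if and only if some feasible solution of (D-SC) satisfies $\mathbb EU_{t,j}=q_{t,j}$ for all $t,j$. In particular, the two programs have the same optimal value.*

Both objectives are the same function of $q$, so only the first assertion needs proof. Lemma 1 gives one direction and Lemma 3 the other. Lemma 1 is the aggregation used by Vossen and Zhang.

**Lemma 1.** *If $p$ is feasible for (D-SC), then the following is feasible for (D-R):*

$$q_{t,j}=\mathbb EU_{t,j},\qquad y_{t,i,k}=P(X_{t,i}\ge k),\qquad z_{t,i,j,k}=P(X_{t,i}\ge k,\ U_{t,j}=1).$$

*Proof.* Constraint (2) restates (1) and $X_1=c$. The equality in (3) holds because $U_{t,j}=1$ forces $X_{t,i}\ge1$ for $j\in J_i$. The inequalities in (3) are inclusions between events. ∎

### 4.2. Reduction

Fix $q$ with entries in $[0,1]$. For $y\in\mathbb R^{c_i}$, let $H(y)$ be its vector of partial sums,

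$$H_k(y)=y_1+\dots+y_k .$$

For $b\in\mathbb R^{c_i}$, with the convention $b_{c_i+1}=b_{c_i}$, define $\Phi_{t,i}(b)\in\mathbb R^{c_i}$ by

$$\Phi_{t,i}(b)_k=\Big(1-\sum_{j\in J_i}\lambda_{t,j}\Big)\,b_k+\sum_{j\in J_i}\lambda_{t,j}\min\{b_k,\ b_{k+1}-q_{t,j}\}.$$

All the weights are nonnegative, so $\Phi_{t,i}$ is *monotone*: $b\le b'$ implies $\Phi_{t,i}(b)\le\Phi_{t,i}(b')$, componentwise.

**Lemma 2.** *Fix $t$ and $i$, and drop these subscripts. Let $y$, $y'$ and $z_j$ $(j\in J)$ be vectors in $\mathbb R^c$, with $y_{c+1}=z_{j,c+1}=0$. Suppose that for all $j\in J$ and $k=1,\dots,c$,*

$$y'_k=y_k-\sum_{j\in J}\lambda_j(z_{j,k}-z_{j,k+1}),\qquad z_{j,1}=q_j,\qquad z_{j,k}\le\min\{q_j,y_k\}.$$

*Then $H(y')\le\Phi(H(y))$. Equality holds if $z_{j,k}=\min\{q_j,y_k\}$ for all $j,k$.*

*Proof.* Write $H_k=H_k(y)$. Summing the first equation over $1,\dots,k$ gives

$$H_k(y')=H_k-\sum_{j\in J}\lambda_j(q_j-z_{j,k+1})=\Big(1-\sum_{j\in J}\lambda_j\Big)H_k+\sum_{j\in J}\lambda_j\,(H_k-q_j+z_{j,k+1}).$$

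The last parenthesis is at most

$$H_k-q_j+\min\{q_j,y_{k+1}\}=\min\{H_k,\ H_{k+1}-q_j\},$$

with equality when $z_{j,k+1}=\min\{q_j,y_{k+1}\}$. For $k=c$ both sides of this last condition are zero. ∎

**Lemma 3.** *If $(q,y,z)$ is feasible for (D-R), then (D-SC) has a feasible solution with $\mathbb EU_t=q_t$ for all $t$.*

*Proof.* By induction on $t$, we construct for each leg a distribution on $\{0,\dots,c_i\}$ whose tail probabilities $\hat y_{t,i}=(\hat y_{t,i,k})_{k=1}^{c_i}$ satisfy

$$H(\hat y_{t,i})\ \ge\ H(y_{t,i}).\tag{4}$$

Start with $\hat y_{1,i,k}=1=y_{1,i,k}$. Given $\hat y_t$, let $p_t$ be the distribution of the pair

$$X_{t,i}=\sum_{k=1}^{c_i}\mathbf 1\{W<\hat y_{t,i,k}\},\qquad U_{t,j}=\mathbf 1\{W<q_{t,j}\}.$$

Tail probabilities decrease in $k$, so $X_{t,i}\ge k$ exactly when $W<\hat y_{t,i,k}$. Hence $X_1=c$, $\mathbb EU_t=q_t$, and

$$P(X_{t,i}\ge k)=\hat y_{t,i,k},\qquad P(X_{t,i}\ge k,\ U_{t,j}=1)=\min\{q_{t,j},\hat y_{t,i,k}\}.\tag{5}$$

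For $j\in J_i$, constraint (3) and the first coordinate of (4) give

$$q_{t,j}\le y_{t,i,1}\le\hat y_{t,i,1}.\tag{6}$$

Thus $U_{t,j}=1$ implies $X_{t,i}\ge1$, and the pair is admissible.

If $t<\tau$, draw the request of period $t$ independently of $W$, and accept it if $U_t$ opens its product. Let $\hat y_{t+1,i}$ be the tail probabilities of the capacity left on leg $i$. That capacity is at least $k$ exactly when $X_{t,i}\ge k$, except when $X_{t,i}=k$ and a product in $J_i$ is sold. Therefore

$$\hat y_{t+1,i,k}=\hat y_{t,i,k}-\sum_{j\in J_i}\lambda_{t,j}\,P(X_{t,i}=k,\ U_{t,j}=1).\tag{7}$$

By (5)–(7), the equality case of Lemma 2 applies to $\hat y$, with $\min\{q_{t,j},\hat y_{t,i,k}\}$ in the role of $z_{j,k}$. By (2) and (3), the inequality of Lemma 2 applies to $(y,z)$. Monotonicity of $\Phi_{t,i}$ now gives

$$H(\hat y_{t+1,i})=\Phi_{t,i}\big(H(\hat y_{t,i})\big)\ \ge\ \Phi_{t,i}\big(H(y_{t,i})\big)\ \ge\ H(y_{t+1,i}).$$

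This is (4) for period $t+1$, which completes the induction. By (5), equation (7) is constraint (1), so $p$ is feasible for (D-SC). ∎

This proves Proposition 2.

*Remark.* The 2013 manuscript imposes the monotonicity of $y$ and $z$ in $k$ only for $t>1$. The proof covers that version too. Monotonicity of $y$ is never used, and monotonicity of $z$ is used only to obtain $H(y_{t+1,i})\le\Phi_{t,i}(H(y_{t,i}))$. For $t=1$ and $k<c_i$, this inequality reads $H_k(y_{2,i})\le k$, which follows from $y\le1$. For $k=c_i$ it follows by summing (2).

### 4.3. Interpretation of the Construction

The vector $y$ cannot in general be preserved. Take one leg with two seats, one product, two periods, and a request that is certain to arrive. The values

$$q_1=1,\quad z_1=(1,\tfrac12),\qquad y_2=(\tfrac12,\tfrac12),\quad q_2=0,\quad z_2=0$$

are feasible for (D-R). They claim that a single request removes both seats with probability $\frac12$. The construction replaces $y_2$ by $\hat y_2=(1,0)$, which has the same mean and is less spread out.

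In general, $H_k(\hat y_{t,i})=\mathbb E\min\{X_{t,i},k\}$. Inequality (4) says that opening products where capacity is highest maximizes all these truncated means at once. The case $k=1$ is the probability of not being sold out, which is all that admissibility requires. The construction is not a control policy for the network, because it recouples the legs in every period and retains only their marginal distributions.

### 4.4. Equivalence with Lagrangian Relaxation

For real multipliers $\mu_{t,i,j}$, let $v_i^\mu$ be the optimal expected revenue of the problem with leg $i$ alone, in which product $j$ uses $a_{ij}$ seats and pays $\mu_{t,i,j}$ in period $t$. The bound of Topaloglu (2009) is $\min_\mu L(\mu)$, where

$$L(\mu)=\sum_{t,j}\lambda_{t,j}\Big(f_j-\sum_i\mu_{t,i,j}\Big)^++\sum_iv_i^\mu .$$

Following Vossen and Zhang, we place this bound between the values of (D-SC) and (D-R).

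**Proposition 3 (Kunnumkal and Talluri 2016).** *The Lagrangian bound equals the optimal value of (D-SC).*

*Proof.* Let $\Pi_i$ be the polytope of sequences of distributions of admissible single-leg pairs $(X_{t,i},U^i_t)$ that satisfy (1) with $U^i_t$ in place of $U_t$. These constraints are the flow equations of the single-leg problem. The value of a finite Markov decision process with finite horizon is the largest expected reward among state-action distributions that obey its flow equations (Puterman 1994). Hence $v_i^\mu=\max_{\Pi_i}\sum_{t,j}\lambda_{t,j}\mu_{t,i,j}\mathbb EU^i_{t,j}$, and

$$L(\mu)=\max_{0\le q\le1,\ \Pi_1\times\dots\times\Pi_m}\ \sum_{t,j}\lambda_{t,j}\Big[f_jq_{t,j}+\sum_i\mu_{t,i,j}\big(\mathbb EU^i_{t,j}-q_{t,j}\big)\Big].$$

By linear programming duality, $\min_\mu L(\mu)$ is the maximum of $\sum_{t,j}\lambda_{t,j}f_jq_{t,j}$ over the same set, subject to $\mathbb EU^i_{t,j}=q_{t,j}$ whenever $\lambda_{t,j}>0$. We may impose this equality for all $t,i,j$, since setting $U^i_{t,j}=q_{t,j}=0$ when $\lambda_{t,j}=0$ affects neither (1) nor the objective.

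A feasible solution of (D-SC) gives a feasible solution of this program by taking $U^i_t=U_t$. A feasible solution of this program gives one of (D-R) by the formulas of Lemma 1, applied to each leg. Both maps preserve $q$, so Proposition 2 shows that all three values agree. ∎

For nonnegative fares, the minimum can be restricted to $\mu\ge0$ with $\sum_i\mu_{t,i,j}=f_j$, as observed by Talluri (2008). To see this, first replace negative multipliers by zero, which leaves each $v_i^\mu$ unchanged. If a sum $\sum_i\mu_{t,i,j}$ exceeds $f_j$, scale its terms down. If it falls short by $\delta$, add $\delta$ to one term; the first sum in $L$ drops by $\lambda_{t,j}\delta$, and one $v_i^\mu$ rises by at most that amount. None of these steps increases $L$.

## 5. Reduction of the Affine ALP under Customer Choice

### 5.1. The Reduced Program

The proof below is a direct probabilistic form of the construction in Lemma 7 of Vossen and Zhang (2013). It makes the Dantzig-Wolfe step unnecessary.

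**Proposition 4 (Vossen and Zhang 2013).** *The program (CD1) is equivalent to*

$$
\begin{aligned}
\textbf{(CD2)}\quad\max_{h,r\ge0}\ &\sum_{t,S}\lambda R(S)h_{t,S}\\
&r_{1,i}=c_i,\qquad r_{t+1,i}=r_{t,i}-\sum_S\lambda Q_i(S)h_{t,S}\quad(t<\tau),\\
&\sum_{S:\,i\in I(S)}h_{t,S}\le r_{t,i},\qquad\sum_Sh_{t,S}=1 .
\end{aligned}
$$

*More precisely, the feasible solutions of (CD2) are exactly the vectors $h_{t,S}=P(S_t=S)$, $r_t=\mathbb EX_t$ obtained from feasible solutions of (CD1).*

*Proof.* Taking expectations in $\mathbf 1\{i\in I(S_t)\}\le X_{t,i}$ gives one direction. Conversely, let $(h,r)$ be feasible for (CD2). Draw $S_t$ from $h_t$, independently of $W$, and put $\beta_{t,i}=P(i\in I(S_t))$. Since $\beta_{t,i}\le r_{t,i}\le c_i$, we can write

$$r_{t,i}=\alpha_{t,i}c_i+(1-\alpha_{t,i})\beta_{t,i}$$

with $\alpha_{t,i}\in[0,1]$ and $\alpha_{1,i}=1$. Set $X_{t,i}=c_i$ if $W<\alpha_{t,i}$, and $X_{t,i}=\mathbf 1\{i\in I(S_t)\}$ otherwise. The pair $(X_t,S_t)$ is admissible and $\mathbb EX_t=r_t$, so the constraints of (CD1) hold. ∎

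### 5.2. Disjoint Consideration Sets

Proposition 5 of the 2013 manuscript states a further reduction for customer segments with disjoint consideration sets. As we read it, each segment has its own distribution of offer sets, and the capacity inequality of (CD2) is imposed on each segment separately. We do not reprove that statement, because under this reading it can fail.

Take two periods, two legs with one seat each, and three products with unit fares. Products 1 and 2 use legs 1 and 2, respectively, and product 3 uses both. The segments consider $\{1,2\}$ and $\{3\}$, and each arrives with probability $\frac12$. A customer picks uniformly among the offered products that she considers, if there are any.

In the segment program, offering everything in period 1 earns $1$ and leaves $r_2=(\frac14,\frac14)$. In period 2, offer $\{1\}$ and $\{2\}$ to the first segment with probability $\frac14$ each, and $\{3\}$ to the second with probability $\frac14$. The total revenue is $\frac{11}8$.

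In (CD2), every set $S$ earns at most $|I(S)|/2$, so period 2 earns at most $(r_{2,1}+r_{2,2})/2$. Let $\sigma_1,\sigma_2\le\frac12$ be the probabilities of a sale to each segment in period 1. The total revenue is then at most

$$\sigma_1+\sigma_2+\tfrac12(2-\sigma_1-2\sigma_2)=1+\tfrac12\sigma_1\le\tfrac54<\tfrac{11}8 .$$

## 6. Summary and Future Directions

We have proved the three principal reductions of Vossen and Zhang (2013) by constructing the required state-action distributions explicitly. In the piecewise linear case, the constraints of the compact program imply $H(y_{t+1,i})\le\Phi_{t,i}(H(y_{t,i}))$ for a monotone map $\Phi_{t,i}$, and a common uniform variable attains equality on all legs at once. Those two facts give the reduction.

The argument uses both unit consumption and independent demand. We have not treated the piecewise linear ALP under customer choice, which appears in Vossen and Zhang (2015). It would be useful to identify the choice models for which one coupling is still best for every leg.
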